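# The Computational Limits of Classifying Agents by Pairwise Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of ordered groups of $n$ agents from comparisons on an arbitrary graph. Comparisons are independent and bounded, with mean zero within a group and mean at least a known $\Delta$ in favor of the higher group. The identification margin is the number of markets on which the true structure differs from its closest rival. When rivals may have any number of groups, a margin of order $\Delta^{-2}\log^5 n$ suffices for exact recovery in polynomial time. This is optimal up to logarithmic factors. When the number of groups is known to be three and rivals with more groups are excluded, a margin of order $\Delta^{-2}\sqrt n\log^3 n$ suffices. Under the planted clique hypothesis, the exponent $1/2$ cannot be lowered for polynomial-time estimators.

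## 1. Introduction

Firms and bidders differ in ways that data do not record, and economic models often imply only that an agent of higher type tends to do better in a direct comparison. Krasnokutskaya, Song and Tang (2019), hereafter KST, use such pairwise inequalities to classify agents into ordered groups. They characterize identification on a general comparability graph. Their estimator, however, is developed for a complete graph on which every pair meets often enough to be tested consistently.

In this paper, we ask how much of the distance between these two results a polynomial-time estimator can cover. We assume independent, bounded comparisons whose means are either zero or at least a known $\Delta$ in absolute value. The answer depends on whether identification relies on a restriction on the number of groups.

Our first result is a lower bound. We construct a design with three groups that satisfies the identification condition of KST by a wide margin. Under the planted clique hypothesis, no polynomial-time estimator on this design saves more than a factor $O(\log^2 n)$ in markets over testing each pair separately. Exhaustive search can save a factor close to $\sqrt n$. We then give a polynomial-time estimator for three groups, valid on every graph, which shows that the exponent in the bound is exact.

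Our second result shows that this obstacle disappears when the design distinguishes the truth from rivals with any number of groups. For every graph and every number of groups, a polynomial-time estimator then needs a margin only $O(\log^4 n)$ times that needed by any estimator with error probability uniformly at most $1/n$. No pair has to meet twice, and no expansion of the graph is assumed.

The main idea is that a minimum cut can discard low types while doing little damage to the highest group. The cut may have to be repeated $n$ times on the same data, which creates selection bias. We show that perturbing each agent's score once controls this bias over the whole sequence of cuts.

**Related Literature.** The closest result for general graphs is that of Chen, Suh and Goldsmith (2016). They give minimum-cut conditions for maximum likelihood to recover labels from noisy differences, with known noise distributions and without a running-time guarantee. A difference determines one label from the other, whereas an inequality does not. Abbe et al. (2014) and Bello and Honorio (2019) recover binary labels efficiently under expansion conditions.

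Work on noisy ranking mostly uses complete or uniformly sampled designs (Braverman and Mossel, 2008; Mao, Weed and Rigollet, 2018) or parametric models (Morel-Balbi and Kirkley, 2025; Yang and Ma, 2026). Generalized sorting allows any graph, but has noiseless adaptive queries and no ties (Behnezhad and Ferrante, 2026). For many unordered groups, a computational gap is conjectured even when all pairs are observed (Chen and Xu, 2016). Kunisky et al. (2024) find gaps for a ranked community hidden in a random directed graph. We know of no earlier polynomial-time guarantee based on the identification margin alone.

Our lower bound embeds the submatrix localization problem (see Chen and Xu, 2016) in the model of KST. The reduction technique is that of Ma and Wu (2015) and Hajek, Wu and Xu (2015). The estimator also borrows several ideas. Estimation by minimum cuts goes back to Greig, Porteous and Seheult (1989). Adding noise to control selection bias is due to Dwork et al. (2015), and Dhulipala, Li and Liu (2023) protect a long peeling process by perturbing thresholds at the vertices. Two of our steps adapt the cut improvement of Andersen and Lang (2008) and the trimming of Saranurak and Wang (2019).

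**Roadmap.** Section 2 presents the model and Section 3 defines the identification margins. Section 4 treats a known number of groups and Section 5 an unknown number. Section 6 concludes. All proofs are in Section 7.

## 2. The Model and an Example

Let $N=\{1,\dots,n\}$. A group structure is a map $\tau$ from $N$ onto $\{1,\dots,K_0\}$, with groups $N_k=\tau^{-1}(k)$. Each of $L$ markets supplies a comparison between two agents. The multigraph $G$ on $N$ has one edge per market and is treated as fixed. If market $\ell$ compares $i$ with $j$, its outcome is $Y_\ell(i,j)=-Y_\ell(j,i)\in[-1,1]$.

**Assumption 2.1.** Outcomes are independent across markets. For a known $\Delta\in(0,1/2]$,
$$
\mathbf E\,Y_\ell(i,j)=0\ \text{ if }\tau(i)=\tau(j),\qquad \mathbf E\,Y_\ell(i,j)\ge\Delta\ \text{ if }\tau(i)>\tau(j).
$$

The means are otherwise unrestricted. They may vary across markets and need not increase with the difference in types.

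For example, in each first-price auction select two participants before looking at the bids, and let $Y_\ell$ be the sign of the difference between their bids. Suppose that bids are independent and stochastically ordered by type, as in Appendix B.1 of KST. Then the mean of $Y_\ell$ has the required sign, and Assumption 2.1 adds a lower bound on its size.

For disjoint sets $A$ and $B$, let $e(A,B)$ be the number of edges between them. Let $Y(A,B)$ be the sum of the outcomes on these edges, viewed from $A$, and let $\mu(A,B)$ be its mean. A graph is $d$-edge-connected if every cut has at least $d$ edges. Estimators may be randomized, and polynomial time means polynomial in $n$ and $L$.

## 3. Identification Margins

Two structures $\tau$ and $\sigma$ *disagree* on a market comparing $i$ with $j$ if $\operatorname{sign}(\tau(i)-\tau(j))\ne\operatorname{sign}(\sigma(i)-\sigma(j))$.

**Definition 3.1.** The ***unrestricted margin*** $\kappa$ is the smallest number of markets on which a structure $\sigma\ne\tau$ disagrees with $\tau$. For $K_0\ge2$, the ***restricted margin*** $\kappa_0$ is the same minimum taken over structures with at most $K_0$ groups.

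**Lemma 3.1.** *(i) $\kappa$ is the smallest of the numbers $e(N_k,N_{k+1})$ and $e(W,N_k\setminus W)$, over all $k$ and $\emptyset\ne W\subsetneq N_k$.*

*(ii) $\kappa_0$ is the smallest of the numbers $e(W,N_k\setminus W)+e(W,N_{k'})$, over all groups with $|k-k'|=1$ and all $\emptyset\ne W\subset N_k$.*

By (ii), $\kappa_0>0$ if and only if each connected component of each group has an edge to each neighboring group. Equivalently, every vertex of KST's collapsed graph lies on a monotone path of length $K_0-1$. This is the condition of their Theorem 3.1, since the shorter paths allowed there extend to full ones. Their condition therefore identifies $\tau$ among structures with no more than $K_0$ groups. We always have $\kappa\le\kappa_0$, and $\kappa$ can be zero when $\kappa_0$ is large.

## 4. A Lower Bound with a Known Number of Groups

### 4.1. The Construction

Fix $\varepsilon\in(0,1/2)$ and let $s=\lceil n^{1/2-\varepsilon}\rceil$. Let $A$ consist of the first $\lfloor n/2\rfloor$ agents and $B$ of the rest. Each pair in $A\times B$ meets in $w$ markets, and no other pair meets.

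Call $S\subset N$ *balanced* if $|S|=s$ and $S$ has at least $s/3$ members in each of $A$ and $B$. Define $\tau_S$ by
$$
N_1=B\setminus S,\qquad N_2=S,\qquad N_3=A\setminus S .
$$
Outcomes take the values $\pm1$. Viewed from $A$, they have mean zero if both agents belong to $S$, and mean $\Delta$ otherwise. One may think of incumbents who face only entrants, with a few of each belonging to an intermediate type. We allow $w$ and $\Delta$ to depend on $n$, provided that they are computable in polynomial time and $w$ is polynomially bounded.

**Assumption 4.1 (planted clique hypothesis).** Draw a graph on $N$ by including each edge independently with probability $1/2$, and add a clique on a uniformly random set $S$ of size $s$. For every fixed $\varepsilon$, no randomized polynomial-time algorithm finds $S$ with probability at least $1/2$ for all large $n$.

This is a standard but unproved hypothesis. We use it only for the computational lower bound.

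**Theorem 4.1.** *Consider the design above, with $S$ balanced and $n$ large.*

*(i) $\kappa_0\ge ws/3$ and $\kappa=0$.*

*(ii) If $w\Delta^2\ge150(\log n)/s$, exhaustive search over balanced sets recovers $\tau_S$ with probability tending to one, uniformly in $S$.*

*(iii) Suppose that Assumption 4.1 holds, and that $w=1$ or $w\Delta^2\le1/(50\log n)$. Then no polynomial-time estimator recovers $\tau_S$ with probability at least $2/3$ for every balanced $S$ and all large $n$.*

By Hoeffding's inequality, testing each pair separately succeeds once $w\Delta^2\ge24\log n$. Thus, on this design, a polynomial-time estimator gains at most $O(\log^2 n)$ from pooling pairs. For instance, if $\Delta=n^{-1/4}$, exhaustive search needs $O(n^\varepsilon\log n)$ markets per pair, while polynomial time needs more than $\sqrt n/(50\log n)$.

The bound extends to any fixed $K_0>3$. Add $K_0-3$ singleton groups above $N_3$. Compare the lowest of them $ws$ times with every member of $A$, and compare consecutive ones $ws$ times, always with mean $\Delta$. These outcomes can be simulated without knowing $S$, and Lemma 3.1 still gives $\kappa_0\ge ws/3$.

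### 4.2. Sharpness of the Bound

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds, $K_0$ is known, and $n\ge C$. On every graph $G$, a polynomial-time estimator recovers $\tau$ with probability at least $1-1/n$ if*

*(i) $K_0=2$ and $\kappa_0\Delta^2\ge C\log n$, or*

*(ii) $K_0=3$ and $\kappa_0\Delta^2\ge C\sqrt n\log^3 n$.*

With $w=1$ and $\Delta=1/2$, the hard design has $\kappa_0\Delta^2\ge n^{1/2-\varepsilon}/12$. Under Assumption 4.1, the difficulty therefore first appears with three groups, and its exponent there is exactly $1/2$.

## 5. Estimation with an Unknown Number of Groups

### 5.1. Copies, Blocks and Tests

Let $C_0$ be a large absolute constant, and set
$$
R=\lceil3\log n\rceil,\qquad M=2R+1,\qquad \delta=\frac{\Delta}{3M},\qquad d=\lceil C_0\delta^{-2}\log n\rceil .
$$
Thus $d=O(\Delta^{-2}\log^3 n)$.

We first make $M$ weakened ***copies*** of the data, treating markets independently. Round the outcome randomly to $\pm1$, preserving its mean. With probability $1/2$, place it in one of $M$ positions chosen uniformly. Fill all unoccupied positions with independent fair signs. Copy $r$ consists of the entries in position $r$. Given the other copies, it satisfies Assumption 2.1 with $\delta$ in place of $\Delta$ (Lemma 7.1).

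A ***block*** is a set of agents that the algorithm has found to share a type. We contract blocks to vertices and delete loops. For a set $D$ of vertices, define
$$
F_D(V)=Y(V,D\setminus V)+\tfrac{\delta}{2}\,e(V,D\setminus V),\qquad V\subset D. \tag{5.1}
$$
By antisymmetry, the first term equals $\sum_{i\in V}Y(i,D\setminus\{i\})$. An additive function plus a cut function can be minimized by one minimum-cut computation.

We reserve one copy for two tests. The ***cut test*** applies to a set $D$ that induces a $d$-edge-connected graph, and declares it to have a single type if $\min F_D=0$. The ***order test*** applies to blocks with $e(P,Q)\ge d$, and draws an arc $P\to Q$ if $Y(P,Q)>\delta e(P,Q)/2$.

### 5.2. The Peel-Merge Algorithm

The input is a set of agents, initially in singleton blocks. The aim is to assemble its highest group into one block. There are $R$ rounds, and each has its own copy of the data.

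Draw independent integers $Z_{r,i}$, for $r\le R$ and $i\in N$, with $P\{Z_{r,i}=z\}\propto\exp(-\delta|z|/16)$. They are drawn once and reused in all calls. In round $r$, a block uses the variable of its smallest member. Writing $Z_i$ for the variable of vertex $i$, define
$$
\hat s_D(i)=Y(i,D\setminus\{i\})+Z_i,\qquad
F_{D,h}(V)=\hat s_D(V)+\tfrac\delta2\,e(V,D\setminus V)+\tfrac\delta4\,h(V).
$$
Here $h$ is a function on vertices, and such functions extend to sets by summation. A round has four steps.

***1. The Peeling Step.*** Let $D$ be the set of all vertices. While $\min F_{D,h}<0$ for $h\equiv-2d$, remove a minimizer from $D$. The removed sets, and any remainder, are the initial *pieces*.

***2. The Expansion Step.*** For a piece $D$ with $|D|\ge2$, the polynomial-time algorithm of Leighton and Rao (1999) finds a nonempty $A\subset D$ with $|A|\le|D|/2$ whose ratio $e(A,D\setminus A)/|A|$ is within a factor $C_1\log n$ of the minimum. Here $C_1$ is an absolute constant. Let $\lambda=40C_1d\log n$. If the ratio is below $\lambda$, split $D$ along a minimizer of $e(V,D\setminus V)+g(V)$, where
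$$
g=-\lambda\ \text{ on }A,\qquad g=\lambda|A|/|D\setminus A|\ \text{ on }D\setminus A .
$$
This objective is negative at $A$ and zero at $\emptyset$ and $D$, so the split is proper. Repeat until no piece is split. Each resulting piece $P$ satisfies
$$
e(A,P\setminus A)\ge40d|A|\quad\text{for all }A\subset P\text{ with }|A|\le|P|/2. \tag{5.2}
$$

***3. The Trimming Step.*** For each such $P$, start with $D=P$. While $\min F_{D,h}<0$ for $h(i)=16d-e(i,P\setminus D)/2$, remove a minimizer from $D$. Call the final set, which may be empty, the *core* of $P$.

***4. The Merging Step.*** Split each core along cuts with fewer than $d$ edges until every part is a single vertex or is $d$-edge-connected. Merge each part that passes the cut test into one block.

### 5.3. The Classification Method

Start with singleton blocks and repeat the following $n$ times.

1. Apply the order test to all eligible pairs of blocks.
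2. Run the Peel-Merge Algorithm on $N$. For each block $Q$, also run it on the agents that remain after deleting $Q$ and all blocks with a directed path to $Q$.
3. Unite overlapping sets among the current blocks and the blocks returned by these runs.

Finally, apply the order tests again. If the arcs are acyclic and contain a directed path through all blocks, return the blocks in that order, highest first. Otherwise, decline to answer. Each round of the Peel-Merge Algorithm makes fewer than $n$ splits, so the method runs in polynomial time.

### 5.4. Consistency of Classification

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold under Assumption 2.1, for $n\ge C$, every $G$ and every $\tau$.*

*(i) The method returns a wrong structure with probability at most $1/n$.*

*(ii) If $\kappa\Delta^2\ge C\log^5 n$, it returns $\tau$ with probability at least $1-1/n$.*

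*(iii) Suppose that some estimator has property (i) for all structures and distributions on $G$ allowed by Assumption 2.1. If it returns $\tau$ with probability at least $1/2$ whenever $\tau$ is true, then $\kappa\Delta^2\ge\frac1{12}\log(n/4)$.*

The guarantee is thus optimal up to a factor $O(\log^4 n)$ for each design and each structure. The number of groups can be anything from $1$ to $n$. As a simple case, if every pair meets once, it suffices that every group has more than $C\Delta^{-2}\log^5 n$ members.

To see why Theorem 4.1 does not apply, note that a large $\kappa$ makes the highest group well connected internally. It can then be found and removed, and the next group takes its place. In Section 4, the highest group has no internal markets, and finding it requires locating the middle group.

## 6. Conclusion

For independent comparisons with a known separation, an unrestricted margin of polylogarithmic order in units of $\Delta^{-2}$ permits polynomial-time classification on every graph. Restricting the number of groups identifies further designs. Under the planted clique hypothesis, some of these need nearly $\sqrt n$ times more markets when computation is limited.

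We have not determined the exact logarithmic factors. For known $K_0\ge4$, we prove the lower bound but no matching upper bound in terms of $\kappa_0$. Our results also do not cover the general dependence across pairs that KST allow.

## 7. Appendix: Mathematical Proofs

### 7.1. The Margins and the Lower Bound

**Proof of Lemma 3.1:** (i) The listed numbers are attained by merging two consecutive groups or by splitting one group into two consecutive groups. Conversely, let $\sigma\ne\tau$. If $\sigma$ is not constant on some $N_k$, it disagrees with $\tau$ on a cut of $N_k$. Otherwise it fails to put some $N_{k+1}$ strictly above $N_k$, and disagrees on all edges between them.

(ii) The listed number is attained by moving $W$ into $N_{k'}$. Conversely, regard $\sigma\ne\tau$ as a map into $\{1,\dots,K_0\}$. Reversing both orders if necessary, assume that $c=\max_i(\sigma(i)-\tau(i))>0$. Let $N_k$ be the highest group in which this maximum is attained, and let $W$ be the set of maximizers in $N_k$. Then $k<K_0$. We have $\sigma=k+c$ on $W$, $\sigma<k+c$ on $N_k\setminus W$, and $\sigma\le k+c$ on $N_{k+1}$. Hence $\sigma$ disagrees with $\tau$ on all edges from $W$ to these two sets. $\blacksquare$

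**Proof of Theorem 4.1:** (i) The group $N_3$ has no internal edges, so $\kappa=0$. Each member of $N_1\cup N_3$ has at least $ws/3$ edges to $S$. Now let $\emptyset\ne W\subset S$. If $W$ meets $B$, then $e(W,N_3)\ge w|A\setminus S|\ge ws/3$. Otherwise $e(W,S\setminus W)\ge w|S\cap B|\ge ws/3$. The argument for $N_1$ is symmetric, and Lemma 3.1(ii) applies.

(ii) Maximize over balanced $S'$ the sum of $\Delta/2-Y_\ell$ over the markets inside $S'$, with outcomes viewed from $A$. Suppose that $|S\triangle S'|=j\ge1$. Each agent in $S\triangle S'$ belongs to at least $ws/3$ markets that lie inside exactly one of the two sets. There are therefore $m\ge wjs/6$ such markets. The criterion at $S'$ minus the criterion at $S$ is a sum of $m$ independent terms with mean $-\Delta/2$ and range $2$. It is nonnegative with probability at most $\exp(-m\Delta^2/8)\le n^{-3j}$. Sum over the at most $n^j$ choices of $S'$, and then over $j$.

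(iii) On $\{-1,1\}^w$, let $P$ be the uniform law and $Q$ the product law with coordinate means $\Delta$. We construct a law $P'\le2Q$ within total variation $n^{-3}$ of $P$. If $w=1$, take $P'=P$. Otherwise let $E=\{y:P(y)\le1.5\,Q(y)\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\log\frac{P(y)}{Q(y)}\le-\Delta\sum_ay_a+w\Delta^2 .
$$
For large $n$, Hoeffding's inequality gives $P(E^c)\le\exp(-0.35^2/(2w\Delta^2))\le n^{-3}$. Take $P'=P(\cdot\mid E)$.

Given a planted clique graph, generate the outcomes for each pair in $A\times B$ from $P'$ if the edge is present, and from $2Q-P'$ if it is absent. Both laws can be sampled efficiently by first drawing the number of plus signs. Given $S$, the pairs are independent, with law $P'$ inside $S$ and law $Q$ elsewhere. The data are therefore within total variation $s^2n^{-3}$ of the model with $\tau_S$. The set $S$ is balanced with probability tending to one. An estimator as in (iii) would find it with probability $2/3-o(1)$, contradicting Assumption 4.1. $\blacksquare$

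### 7.2. Auxiliary Lemmas

Call an event *likely* if its probability, conditional on any copies being held fixed, is at least $1-n^{-10}$. From now on, $Y$ and $\mu$ refer to the copy in use.

**Lemma 7.1.** *Given any collection of other copies, the entries of a copy are independent. The mean of each entry is the original mean multiplied by a number in $[1/(3M),1/M]$.*

**Proof:** If the original mean is $m$, the $M$ entries of a market have probability function $2^{-M}\big(1+\frac{m}{2M}\sum_ry_r\big)$. Given the entries in a set $J$, any other entry has mean
$$
\frac{m/(2M)}{1+\frac m{2M}\sum_{r\in J}y_r}.
$$
The denominator lies in $[1/2,3/2]$. The conditioning preserves independence across markets. $\blacksquare$

**Lemma 7.2.** *In a $d$-edge-connected graph with at most $n$ vertices and independent outcomes in $[-1,1]$, it is likely that $|Y(W,W^c)-\mu(W,W^c)|\le\frac\delta4e(W,W^c)$ for all $W$.*

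**Proof:** For an integer $j\ge1$, at most $n^{2j}$ cuts have size at most $j$ times the minimum (Karger and Stein, 1996). Group the cuts by size in $[jd,(j+1)d)$. Hoeffding's inequality bounds the failure probability by $\sum_{j\ge1}2n^{2j+2}\exp(-\delta^2jd/32)$. $\blacksquare$

**Lemma 7.3.** *Let $f_D$ be (5.1) with $\mu$ in place of $Y$. Let $V\subset D$, and let $W$ consist of the members of $V$ that have the highest type in $D$. Then*
$$
f_D(V)-f_D(V\setminus W)\ge\tfrac\delta2\,e(W,D\setminus W).
$$

**Proof:** The left side equals $\mu(W,D\setminus W)+\frac\delta2e(W,D\setminus W)-\delta e(W,V\setminus W)$. All edges leaving $W$ have nonnegative mean, and those into $V\setminus W$ have mean at least $\delta$. $\blacksquare$

**Lemma 7.4.** *(i) Let $D$ induce a $d$-edge-connected graph. It is likely that the cut test is correct and that, if $D$ has exactly two types, the minimizer of $F_D$ is the set of lower type.*

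*(ii) If $K_0\ge2$ and $\kappa_0\ge d$, it is likely that every minimizer of $F_N$ contains $N_1$ and avoids $N_{K_0}$.*

**Proof:** (i) Work on the event of Lemma 7.2. If $D$ has one type, then $F_D\ge0$. Otherwise, whenever the set $W$ of Lemma 7.3 is nonempty,
$$
F_D(V)-F_D(V\setminus W)\ge\tfrac\delta4\,e(W,D\setminus W)>0 .
$$
Every minimizer therefore avoids the highest type. Reversing the order and the signs, and taking complements, shows that it contains the lowest type. In particular $\emptyset$ is not a minimizer, so $\min F_D<0$.

(ii) The same argument needs the bound of Lemma 7.2 only for subsets of $N_{K_0}$ and subsets of $N_1$. By Lemma 3.1(ii), contracting the complement of either group to one vertex gives a $d$-edge-connected graph. Apply Lemma 7.2 to these two graphs. $\blacksquare$

The next lemma controls selection bias. Steps 1 to 3 successively refine a partition of the vertices. Each decision depends only on the graph and on the vectors $\hat s_D$ for present or earlier parts $D$. Say that $D$ *appears* if it is a part at some stage.

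**Lemma 7.5.** *In a given round, it is likely that for every $D$ that appears and every $W\subset D$,*
$$
|\hat s_D(W)-\mu(W,D\setminus W)|\le\tfrac\delta4\big(e(W,D\setminus W)+d|W|\big). \tag{7.1}
$$

**Proof:** Fix a nonempty $D$. Let $\mathcal F_D$ be generated by $\hat s_D$, the outcomes on edges not inside $D$, and the variables $Z_i$ with $i\notin D$. If $D'$ contains $D$ or is disjoint from it, then $\hat s_{D'}$ is $\mathcal F_D$-measurable. As long as some current part properly contains $D$, all parts so far are of these two kinds. Hence the event that $D$ appears belongs to $\mathcal F_D$.

Given $\mathcal F_D$, the law of the outcomes $y$ inside $D$ is their product law reweighted by
$$
\prod_{i\in D}\exp\Big(-\tfrac{\delta}{16}\big|\hat s_D(i)-y(i,D\setminus\{i\})\big|\Big).
$$
Flipping one outcome changes two scores by $2$ each, so it changes the log weight by at most $\delta/4$. The mean of a sign is the hyperbolic tangent of half its log odds. Therefore, given $\mathcal F_D$ and all other outcomes, the mean of an outcome inside $D$ moves by at most $\delta/8$. By averaging, the same holds given $\mathcal F_D$ and only some of the other outcomes.

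Fix $W\subset D$ with $m=e(W,D\setminus W)\ge1$, and put $u=\delta(m+d|W|)/8$. The Azuma–Hoeffding inequality gives
$$
P\big\{|Y(W,D\setminus W)-\mu(W,D\setminus W)|>\delta m/8+u\ \big|\ \mathcal F_D\big\}
\le2\exp\Big(-\frac{u^2}{2m}\Big)\le2\exp\Big(-\frac{\delta^2d|W|}{32}\Big).
$$
If $m=0$, the deviation is zero. For large $C_0$, the sum over nonempty $W$ is at most $n^{-12}$. At most $2n$ sets appear, so a violation occurs in one of them with probability at most
$$
\sum_DP\{D\text{ appears}\}\,n^{-12}\le2n^{-11}.
$$
Finally, $\max_i|Z_i|\le\delta d/8$ except with probability $2n\exp(-\delta^2d/128)$. Adding the two deviations gives (7.1). $\blacksquare$

**Lemma 7.6.** *Suppose that a round starts with blocks that each have a single type. Let $T$ be the set of vertices of highest type, and let $t=|T|\ge2$. Suppose that each vertex of $T$ has at least $\kappa\ge C_2d\log^2 n$ edges to the rest of $T$, where $C_2$ is a large absolute constant. If (7.1) holds and the cut tests are correct, the round ends with at most $0.7t$ blocks of this type.*

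**Proof:** Let $X$ be the set of the other vertices. Call an edge inside $T$ *lost* once its ends lie in different parts. If $V$ minimizes $F_{D,h}$ and $W=V\cap T$, then $F_{D,h}(V)\le F_{D,h}(V\setminus W)$. Lemma 7.3 and (7.1) give
$$
e(W,D\setminus W)\le d|W|-h(W). \tag{7.2}
$$

*Peeling.* By (7.1), $F_{D,h}(D)\le-\delta d|D|/4$, so peeling continues until $D$ is empty. Let $x$ be the number of edges between $T$ and $X$ that lie inside the initial pieces. Summing (7.2) over the removed sets shows that $x$ plus the number of lost edges is at most $3dt$.

*Expansion.* Suppose that a split divides $D\cap T$ into $W\subset V$ and $W'\subset D\setminus V$. Compare $V$ with $V\setminus W$ and with $V\cup W'$. Since $|g|\le\lambda$,
$$
e(W,W')\le e(U,D\cap X)+\lambda|U|\qquad\text{for both }U=W\text{ and }U=W' .
$$
Charge these lost edges to the smaller of $W$ and $W'$. A vertex pays $\lambda$ plus its number of edges to $D\cap X$, and it pays at most $\log_2n$ times. This step therefore loses at most $(x+\lambda t)\log_2n$ edges.

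*Trimming.* Fix a piece $P$ and put $x_P=e(P\cap T,P\cap X)$, so that $\sum_Px_P\le x\le3dt$. Let $W_a$ be the set of vertices of $T$ removed when the current set is $D_a$. By (7.2),
$$
e(W_a,D_a\setminus W_a)+15d|W_a|\le\tfrac12\,e(W_a,P\setminus D_a).
$$
Let $y$ be the number of edges lost in trimming $P$, and let $z=\sum_a|W_a|$. The left sides sum to at least $y+15dz$. The right sides sum to at most $(y+x_P)/2$. Hence $y\le x_P$ and $z\le x_P/(30d)$. Over all pieces, trimming loses at most $3dt$ edges and removes at most $t/10$ vertices of $T$.

We next show that the core $D$ of $P$ lies in $T$ whenever $|P\cap X|\le|P|/2$. Let $X'=D\cap X$. Then $\mu(X',D\setminus X')\le-\delta e(X',D\setminus X')$. The stopping rule, (7.1) and (5.2) give
$$
\begin{aligned}
0\le\tfrac4\delta F_{D,h}(X')&\le-e(X',D\setminus X')-\tfrac12e(X',P\setminus D)+17d|X'|\\
&\le-\tfrac12e(X',P\setminus X')+17d|X'|\le-3d|X'| .
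\end{aligned}
$$
Thus $X'$ is empty. In each of the other pieces, (5.2) gives $|P\cap T|\le x_P/(40d)$, so these pieces together contain at most $t/10$ vertices of $T$. Consequently, at least $4t/5$ vertices lie in cores contained in $T$.

*Merging.* These cores undergo fewer than $t$ splits, which lose at most $dt$ edges. The total of the losses counted above is at most
$$
7dt+(3d+\lambda)t\log_2n\le\kappa t/10
$$
for large $C_2$. A vertex of these cores that ends in a singleton part has lost at least $\kappa$ edges. There are at most $t/5$ such vertices. Hence at least $3t/5$ vertices are merged in sets of size two or more, which reduces the count by at least $0.3t$. $\blacksquare$

### 7.3. Proofs of the Estimation Results

**Proof of Theorem 5.1:** Consider an ideal run in which every cut test and order test is answered correctly. This run never reads the reserved copy, and each of its blocks has a single type. Given the other copies and the variables $Z_{r,i}$, its list of tests is fixed and has at most $n^5$ entries. Each actual test on the list is likely to be correct, by Lemmas 7.1 and 7.4 and Hoeffding's inequality. The actual and ideal runs therefore coincide with probability at least $1-n^{-5}$.

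(i) In the ideal run, types strictly decrease along arcs. Any returned partition thus equals $\tau$.

(ii) Fix $k$ and consider the ideal Peel-Merge Algorithm on $N_1\cup\dots\cup N_k$. The blocks at the start of a round depend only on earlier rounds, so Lemma 7.5 applies conditionally. Except with probability $Rn^{-9}$, (7.1) holds for all $k$ and all rounds. By Lemma 3.1(i), each proper subset of $N_k$ that is a block has at least $\kappa$ edges to the rest of $N_k$. For large $C$, we have $\kappa\ge C_2d\log^2n$. Since $0.7^Rn<1$, Lemma 7.6 shows that the algorithm returns $N_k$ as a block.

We claim that after $p\le K_0$ repetitions in Section 5.3, the highest $p$ groups are blocks. The run on $N$ proves this for $p=1$. Suppose that it holds for some $p<K_0$, and let $Q$ be the lowest of these $p$ groups. Consecutive groups share at least $\kappa\ge d$ edges. The blocks with a directed path to $Q$ are therefore exactly the higher groups. The run associated with $Q$ has input $N_1\cup\dots\cup N_{K_0-p}$ and returns the next group. This proves the claim. The final order tests then supply the required path.

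(iii) Let $\sigma$ attain $\kappa$. Under each of $\tau$ and $\sigma$, take outcomes in $\{-1,1\}$ with means $0$ or $\pm\Delta$. For signs with means $a$ and $b$, the Kullback–Leibler divergence is at most $(a-b)^2/(1-b^2)\le6\Delta^2$. The divergence between the two samples is thus at most $6\kappa\Delta^2$. The estimator returns $\tau$ with probability at least $1/2$ under the first law and at most $1/n$ under the second. By data processing, the divergence is at least $\frac12\log n-\log2$. $\blacksquare$

**Proof of Theorem 4.2:** For (i), apply Lemma 7.4(ii) to the original data, with $\delta=\Delta$ and $d=\lceil C_0\Delta^{-2}\log n\rceil$.

For (ii), use the constants of Section 5.1, put $\nu=\delta d\sqrt n$, and take $C$ large enough that $\kappa_0\ge250d\sqrt n$. Apply Lemma 7.4(ii) to one copy. It divides $N$ into an *upper side*, containing only types 2 and 3, and a *lower side*, containing only types 1 and 2. It remains to find $N_2$.

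*The estimator.* We maintain a *root* block inside $N_2$, initially empty. The other agents form blocks, initially singletons, each within one side. The root is counted on neither side. Each of $R$ rounds uses two new copies $Y$ and $Y'$, and applies the following rules to the current contracted graph.

(a) Suppose that $e(P,Q)\ge d$, and that $P$ and $Q$ are on different sides or one of them is the root. Flag both if $|Y(P,Q)|\le\delta e(P,Q)/2$.

(b) Split each side along cuts with fewer than $d$ edges, as in the Merging Step. On each part $D$ with $|D|\ge2$, minimize $F_D$. If the minimum is zero, mark $D$ for merging. Otherwise flag the minimizer if $D$ is on the upper side, and its complement in $D$ if $D$ is on the lower side.

(c) For a vertex left single in (b), sum its outcomes against its own side. Flag it if the sum is below $-\nu$ on the upper side, or above $\nu$ on the lower side.

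(d) Let $\mathcal E$ be the set of edges between the sides whose end vertices share fewer than $d$ edges. View their outcomes from the upper side. Over positive semidefinite matrices $\Gamma$ indexed by the vertices, with entries in $[0,1]$, maximize to within $\nu$
$$
\sum_{\ell\in\mathcal E}(\delta/2-Y_\ell)\Gamma_\ell-\tfrac\nu2\operatorname{tr}\Gamma .
$$
Here $\Gamma_\ell$ is the entry at the ends of $\ell$. This is a semidefinite program and takes polynomial time. Flag vertex $i$ if $\sum_{\ell\in\mathcal E,\ \ell\ni i}(\delta/2-Y'_\ell)\Gamma_\ell>\nu$.

At the end of the round, carry out the merges and add to the root every block that contains a flagged vertex.

*The rules make no errors.* Each statistic in (c) and (d) has fewer than $nd$ terms. It is within $\nu$ of its mean, conditional on $Y$ in the case of (d), except with probability $2\exp(-\delta^2d/2)$. For a vertex not of type 2, the mean in (c) is nonnegative on the upper side and nonpositive on the lower side. Its mean in (d) is nonpositive. Such a vertex is therefore not flagged. Rules (a) and (b) are likely to be correct by Hoeffding's inequality and Lemma 7.4(i), since a tie across the sides implies type 2.

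We also need a bound on the symmetric matrix $\Xi$ whose $(i,j)$ entry sums $Y_\ell-\mu_\ell$ over the edges of $\mathcal E$ joining $i$ and $j$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) concerns independent centered symmetric matrices $H_\ell$ of dimension at most $n$, with $H_\ell^2\preceq A_\ell^2$ for fixed $A_\ell$. It gives
$$
P\Big\{\Big\|\sum H_\ell\Big\|\ge\nu\Big\}\le2n\exp\Big(-\frac{\nu^2}{8\|\sum A_\ell^2\|}\Big).
$$
Here $\|\sum A_\ell^2\|\le4nd$, so it is likely that $\|\Xi\|\le\nu$. There are $O(n^2R)$ likely events in all. They hold together with probability at least $1-1/n$, and we assume that they do.

*Each round makes progress.* Let $T$ be the set of vertices of type 2 other than the root, and suppose that $t=|T|\ge1$. Let $J\subset T$ consist of those neither flagged nor merged. Let $\Gamma^*=1_T1_T^\top$ and
$$
u_\ell=(\delta/2-\mu_\ell)(\Gamma^*_\ell-\Gamma_\ell).
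$$
Either $\mu_\ell=0$ and $\Gamma^*_\ell=1$, or $\mu_\ell\ge\delta$ and $\Gamma^*_\ell=0$. Hence $u_\ell\ge0$. For every feasible matrix, $|\sum_\ell(Y_\ell-\mu_\ell)\Gamma_\ell|\le\frac\nu2\operatorname{tr}\Gamma$. Comparing the objective at $\Gamma$ and at $\Gamma^*$ gives
$$
\sum_\ell u_\ell\le\nu t+\nu\le2\nu t .
$$
Define $u'_\ell$ in the same way, using the conditional mean $\mu'_\ell$ of $Y'_\ell$. Lemma 7.1 gives $\mu'_\ell\le3\mu_\ell$, and so $0\le u'_\ell\le5u_\ell$.

For $i\in J$, let $c_i$ count its edges in $\mathcal E$ that lead to $T$. Its statistic in (d) has mean $\delta c_i/2-\sum_{\ell\ni i}u'_\ell$. This mean is at most $2\nu$, because $i$ was not flagged. Therefore
$$
\sum_{i\in J}c_i\le\frac2\delta(2\nu t+20\nu t)=44d\sqrt n\,t .
$$

By Lemma 3.1(ii), each $i\in J$ has at least $\kappa_0$ edges to the rest of $N_2$ and to the extreme group ($N_3$ or $N_1$) on its own side. We bound these edges by kind.

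- By (a), $i$ has fewer than $d$ edges to the root, and all its edges to $T$ on the other side are counted in $c_i$.
- By (c), $i$ has at most $2\nu/\delta=2d\sqrt n$ edges to the extreme group on its side.
- All its edges to $T$ on its own side were cut in (b). Fewer than $t$ of those splits separate members of $T$, so these edges contribute at most $2dt$ when summed over $J$.

Thus $\kappa_0|J|\le49d\sqrt n\,t$, and $|J|\le t/5$. The round ends with at most $|J|+(t-|J|)/2\le0.6t$ blocks of type 2 outside the root. After $R$ rounds there are none. The root is then $N_2$, and the remainders of the two sides are $N_3$ and $N_1$. $\blacksquare$
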